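# Determinant-free error bounds for two-stage mixed-integer recourse models with continuously distributed costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known total variation error bounds for the shifted LP-relaxation and the generalized α-approximations of two-stage mixed-integer recourse models require a fixed integer recourse matrix. Their constants can be exponential in the number of rows. We remove both drawbacks for models whose second-stage costs are bounded above and have bounded conditional densities. The recourse matrix may be real and random. Its entries, the integrality gap and the dual feasible region must be uniformly bounded, and the right-hand side must be independent of the other data.

For such models, the loose Benders decomposition algorithm of van der Laan and Romeijnders has, with high probability, an optimality gap of at most its tolerance, plus an explicit sampling error, plus $C$ times the total variation of the right-hand side density. The constant $C$ is explicit and grows polynomially in the dimensions and the above bounds. It contains no subdeterminants and does not depend on the first-stage feasible region. The same constant applies to the shifted LP-relaxation. The generalized α-approximations need an additional logarithmic factor, which we prove to be necessary. With deterministic costs no such constant exists, even if all matrix entries lie in $\{0,\pm1,2\}$.

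## 1 Introduction

We study the two-stage mixed-integer recourse (MIR) model

$$\eta^*:=\min_{x\in\mathcal X}\{cx+Q(x)\},\qquad Q(x):=\mathbb E[v(\omega-Tx)],\tag{1}$$

whose second-stage value function is

$$v(s):=\inf_y\{qy:\ Wy=s,\ y\in\mathbb Z_+^{p}\times\mathbb R_+^{n-p}\},\qquad s\in\mathbb R^m.\tag{2}$$

All second-stage data $\xi=(\omega,q,W,T)$ may be random. The decision $x$ is taken before $\xi$ is observed, and the recourse action $y$ afterwards. We write $v_{\rm LP}$ for the LP-relaxation of $v$, $W_j$ for the $j$-th column of $W$, and $P(q):=\{\lambda:\lambda W\le q\}$ for the dual feasible region.

Integrality usually makes $Q$ non-convex, and one remedy is to optimize a convex approximation instead. Van der Laan and Romeijnders [2018, 2021] introduce the generalized α-approximations for this purpose, together with a loose Benders decomposition algorithm, LBDA(α). Their main theorem concerns deterministic $(q,W,T)$ with $W$ integer. As the sample size tends to infinity, it bounds the optimality gap of LBDA(α) by $\varepsilon+C_0\mathcal V$. Here $\varepsilon$ is the tolerance and $\mathcal V$ measures the total variation of the density of $\omega$. They leave open how to replace the unknown constant $C_0$ by a tractable one, and how to treat random $q$, $T$ and $W$.

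These questions are connected. The existing proofs use the determinants of the basis matrices of $W$, and therefore give nothing for irrational or continuously distributed $W$. Moreover, we show that $C_0$ is exponential in $m$ for some well-scaled models. Our main finding is that both obstacles disappear if the costs are continuously distributed.

Under Assumptions (A1)–(A4) below, we obtain the following results for real and possibly random $W$.

- LBDA(α) has a finite-sample optimality gap of at most $\varepsilon+C\mathcal V$ plus an explicit sampling error. The constant $C$ in (5) grows polynomially in the parameters of the assumptions (Theorem 3).
- The shifted LP-relaxation has error at most $C\mathcal V$, and the generalized α-approximations have error of order $\mathcal V\ln(1/\mathcal V)$ (Theorem 2). The logarithm cannot be removed (Example 2).
- The Gomory relaxation at the optimal LP basis is exact, except with probability at most $\mathcal V$ times a polynomially growing factor (Theorem 4).

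Example 1 shows that Assumption (A4) on the costs cannot be dropped. For the original setting, with deterministic costs and integer $W$, our analysis of LBDA(α) still gives a finite-sample bound. Its constant is explicit and involves the largest subdeterminant (Proposition 1).

Section 2 reviews earlier work and Section 3 states the performance guarantees. We prove them in Section 4, give lower bounds in Section 5, and conclude in Section 6.

In the following assumptions, $D,\gamma,w,L,\phi$ and $R$ are positive constants.

**(A1)** The set $\mathcal X\subset\mathbb R^{n_1}$ is non-empty and compact, with Euclidean diameter at most $D$. It may involve integrality restrictions.

**(A2)** The vector $\omega$ is independent of $(q,W,T)$ and has a density $f$ with $\mathcal V<\infty$, see Definition 3.

**(A3)** Almost surely, $v_{\rm LP}$ is finite and $v-v_{\rm LP}\le\gamma$ on $\mathbb R^m$, all entries of $W$ lie in $[-w,w]$, and $\|\lambda T\|_2\le L$ for all $\lambda\in P(q)$. Moreover, $\mathbb E|v_{\rm LP}(\omega)|<\infty$.

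**(A4)** Given $(W,T)$ and the other costs $q_{-j}$, each $q_j$ has a conditional density bounded by $\phi$. There is a constant vector $\hat q$ such that, almost surely, $q\le\hat q$ and $|(\lambda-\lambda')W_j|\le R$ for all $\lambda,\lambda'\in P(\hat q)$ and all $j$.

For instance, the density condition holds if the costs are uniform on intervals of length $1/\phi$, independently of each other and of $(W,T)$. By (A2), (A3) and the continuity of translations in $L^1$, the function $Q$ is finite and continuous. Hence (1) has an optimal solution $x^*$.

## 2 Literature review on Gomory relaxations and convex approximations

### 2.1 Gomory relaxations

For a basis matrix $B$ of $W$, let $N$ contain the remaining columns. Put $\lambda_B:=q_BB^{-1}$ and $\Lambda_B:=B\mathbb R^m_+$. The reduced costs are $r_j:=q_j-\lambda_BW_j$, and $B$ is *dual feasible* if $r\ge0$. A dual feasible basis is *optimal at $s$* if $s\in\Lambda_B$.

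**Definition 1.** For dual feasible $B$, the *Gomory relaxation* $v_B$ is obtained from (2) by dropping $y_B\ge0$. Thus $v_B(s)=\lambda_Bs+\psi_B(s)$, where

$$\psi_B(s):=\inf\{r_Ny_N:\ By_B+Ny_N=s,\ y_N\ge0,\ y\in\mathbb Z^p\times\mathbb R^{n-p}\}.\tag{3}$$

The next properties go back to Gomory [1969], see also Romeijnders et al. [2016a]. We verify that they hold for real $W$.

**Lemma 1.** *Assume (A3) and let $B$ be dual feasible. Then*

*(i) $\psi_B$ is $B$-periodic, that is, $\psi_B(s+Bz)=\psi_B(s)$ for $z\in\mathbb Z^m$;*

*(ii) $0\le\psi_B\le\gamma$, $v_B\le v$, and $v-v_B\le\gamma$ on $\Lambda_B$;*

*(iii) if $r_N>0$, then (3) has an optimal solution;*

*(iv) if an optimal solution of (3) satisfies $B^{-1}Ny_N\le B^{-1}s$, then $v(s)=v_B(s)$.*

*Proof.* Adding $Bz$ to $s$ does not change the set of feasible $y_N$, which gives (i). Clearly $\psi_B\ge0$ and $v_B\le v$. On $\Lambda_B$ we have $v_{\rm LP}(s)=\lambda_Bs\le v_B(s)\le v(s)\le\lambda_Bs+\gamma$, and periodicity extends $\psi_B\le\gamma$ to $\mathbb R^m$. If $r_N>0$, the sublevel sets in (3) are compact. The condition in (iv) says that $y_B\ge0$. ∎

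We call the sets $B(z+[0,1)^m)$, $z\in\mathbb Z^m$, the *cells* of $B$, and let $\Gamma_B$ be the mean of $\psi_B$ over a cell.

### 2.2 Convex approximations and their error bounds

**Definition 2.** For $\alpha\in\mathbb R^m$, the *shifted LP-relaxation* and the *generalized α-approximation* are the convex functions

$$\hat Q(x):=\mathbb E\Big[\max_B\{\lambda_B(\omega-Tx)+\Gamma_B\}\Big],\qquad 
\tilde Q_\alpha(x):=\mathbb E\Big[\max_B\{\lambda_B(\omega-Tx)+\psi_B(\omega-\alpha)\}\Big].$$

The maxima run over the dual feasible bases of the realized $(q,W)$.

**Definition 3.** Let $|\Delta|h$ denote the total variation of a function $h$ on $\mathbb R$, and let $f_i(\cdot|\omega_{-i})$ be the conditional density of $\omega_i$ given the other components. We set

$$\mathcal V:=\sum_{i=1}^m\mathbb E\big[|\Delta|f_i(\cdot|\omega_{-i})\big].\tag{4}$$

For independent normal components with standard deviation $\sigma$, we have $\mathcal V=m\sqrt{2/\pi}/\sigma$.

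**Theorem 1.** *Let $(q,W,T)$ be deterministic, with $W$ integer and $v$ finite. There is a constant $C_0$ such that $\|Q-\hat Q\|_\infty\le C_0\mathcal V$ and $\|Q-\tilde Q_\alpha\|_\infty\le C_0\mathcal V$ for every $\omega$ with finite mean and conditional densities of bounded variation.*

*Proof.* See Romeijnders et al. [2016a] and van der Laan and Romeijnders [2018, Theorem 4]. ∎

Explicit constants are known for simple and totally unimodular integer recourse [Klein Haneveld et al., 2006, Romeijnders et al., 2016b]. For general models, the work closest to ours is that of van Beesten and Romeijnders [2022]. They allow random $q$ and $T$, keep $W$ fixed and integer, and prove bounds proportional to $\mathbb E\|q\|_1\,\mathcal V$. Their constant is a sum over bases of terms that include $|\det B|$, and the dispersion of $q$ plays no role in it. Kryeziu [2026] obtains sharp variation inequalities for approximation residuals on a box. These are stated in terms of envelopes and slice means of the residual, which have to be evaluated for the model at hand.

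Table 1 compares the bounds for the approximations in Definition 2. We know of no earlier bound for them that covers irrational or continuously distributed $W$.

*Table 1: Total variation error bounds for general MIR models.*

| Reference | Matrix $W$ | Costs $q$ | Constant |
|---|---|---|---|
| Romeijnders et al. [2016a] | fixed, integer | fixed | sum over bases |
| van der Laan and Romeijnders [2018] | fixed, integer | fixed | sum over bases; depends on $\mathcal X$ for LBDA(α) |
| van Beesten and Romeijnders [2022] | fixed, integer | finite mean | sum over bases |
| This paper | random, real | (A4) | polynomial growth, see (5) |

## 3 Convex approximations and loose Benders decomposition for real recourse matrices

Our guarantees use the constants

$$\rho:=n\phi^2\gamma Rw,\qquad C:=\gamma\big(3mw+4n\ln(2n)\,\rho\big).\tag{5}$$

### 3.1 Error bounds

**Theorem 2.** *Assume (A2)–(A4). Then*

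$$\|Q-\hat Q\|_\infty\le C\mathcal V,$$

*and for all $\alpha\in\mathbb R^m$ and $x\in\mathbb R^{n_1}$,*

$$-C\mathcal V\le\tilde Q_\alpha(x)-Q(x)\le C\mathcal V\Big(1+\ln^+\frac1{\rho\mathcal V}\Big),$$

*where $\ln^+t:=\max\{\ln t,0\}$.*

**Remark 1.** For fixed $W$, the smallest valid $R$ is found by solving $2n$ linear programs over $P(\hat q)$. To bound the integrality gap, let $v_{\rm c}$ be the LP value function that uses only the continuous columns, at costs $\hat q$. Round up the at most $m$ fractional integer variables of a basic optimal solution, and repair with continuous variables. This shows that $\gamma=m\max_{j\le p}\{\hat q_j+v_{\rm c}(-W_j)\}$ is valid whenever it is finite. In that case $C$ can be computed by linear programming.

In general, $\gamma$ and $R$ may be large. Suppose, however, that $W$ contains continuous penalty columns $\pm e_i$ for every row. Then we may take $\gamma=m(1+mw)\|\hat q\|_\infty$ and $R=2mw\|\hat q\|_\infty$, also for random $W$. Hence $C$ is bounded by a polynomial in $m$, $n$, $w$, $\phi$ and $\|\hat q\|_\infty$ alone.

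### 3.2 Loose Benders decomposition

Let $\xi^1,\dots,\xi^S$ be independent copies of $\xi$. Given $x^k\in\mathcal X$, choose in each scenario $i$ any basis $B_i$ that is optimal at $\omega^i-T^ix^k$. The *loose optimality cut* at $x^k$ is

$$H_k(x):=\frac1S\sum_{i=1}^S\Big[\lambda_{B_i}(\omega^i-T^ix)+\psi_{B_i}(\omega^i-\alpha)\Big],$$

where $\lambda_{B_i}$ and $\psi_{B_i}$ are computed from $(q^i,W^i)$. The algorithm below is that of van der Laan and Romeijnders [2018], with scenario-dependent data and with an initial cut in place of an initial lower bound.

**Algorithm LBDA(α)**, with tolerance $\varepsilon\ge0$ and sample size $S$.

1. Draw the sample, choose $x^0\in\mathcal X$, compute $H_0$, and set $k=1$.
2. Let $(x^k,\theta^k)$ solve $\min\{cx+\theta:\ x\in\mathcal X,\ \theta\ge H_j(x),\ j<k\}$.
3. Compute $H_k$. If $\theta^k\ge H_k(x^k)-\varepsilon$, return $\tilde x_\alpha:=x^k$. Otherwise increase $k$ by one and go to step 2.

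The algorithm terminates, since there are finitely many possible cuts and every non-final iteration adds a new one. Our main result is the following.

**Theorem 3.** *Assume (A1)–(A4). Let $\alpha\in\mathbb R^m$, $S\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$c\tilde x_\alpha+Q(\tilde x_\alpha)-\eta^*\le\varepsilon+C\mathcal V+12(2LD+\gamma)\sqrt{\frac{n_1\ln(6S^2n^m)+\ln(2/\delta)}{S}}.\tag{6}$$

The first-stage feasible region affects only the sampling error. Also, (6) has no factor $\ln(1/\mathcal V)$, although LBDA(α) was designed to minimize $\tilde Q_\alpha$. We avoid this factor by comparing the loose cuts directly with $Q$.

## 4 Proofs of the performance guarantees

In Sections 4.1–4.4 we fix $x$ and condition on $(W,T)$. We write $s:=\omega-Tx$ and let $g$ be its density. By (A2), $s$ and $q$ are independent.

We may assume that $g$ is smooth and that

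$$\int\|\nabla g\|_1\le\mathcal V.\tag{7}$$

Indeed, $\int|h(u+t)-h(u)|\,du\le|t|\,|\Delta|h$ for functions $h$ on $\mathbb R$. Hence $\|f(\cdot+te_i)-f\|_{L^1}\le|t|\,\mathbb E[|\Delta|f_i(\cdot|\omega_{-i})]$. Mollification preserves this inequality, so mollified densities satisfy (7). They converge to $f$ in $L^1$. This suffices, because the quantities estimated in Theorems 2 and 4 and in Lemma 5 are integrals against $f$ of bounded functions that do not depend on $f$.

Call a cost vector *non-degenerate* if all non-basic reduced costs of all bases are non-zero. The dual feasible bases then correspond one-to-one to the vertices of the dual feasible region, and $\Lambda_B$ is the normal cone at $\lambda_B$. These cones cover $\mathbb R^m$ and have disjoint interiors. Thus the optimal basis $B(q,s)$ and the optimal dual solution are unique for almost every $s$.

Let $q^l$ be $q$ with $q_l$ replaced by $\hat q_l$. Every non-basic reduced cost is a non-zero linear form in the costs, so $q$ is almost surely non-degenerate by (A4). The same holds for $q^l$: a form involving $q_l$ alone occurs only if $W_l=0$, and then $\hat q_l\ge q_l>0$. Raising a non-basic cost preserves optimality, so

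$$l\text{ is non-basic in }B(q,s)\quad\Longrightarrow\quad B(q,s)=B(q^l,s).\tag{8}$$

### 4.1 Total variation bounds on a single cone

The next lemma bounds each error by the variation of $g$ inside the set concerned. Its bounds can therefore be summed over all cones without a factor for their number. Dadush and Hähnle [2016] use similar cone-by-cone accounting for the shadow simplex method. Let $\mathbf 1$ be the all-one vector.

**Lemma 2.** *Let $B$ be a basis matrix and $K$ a closed set with $K+\Lambda_B\subseteq K$. Write $V(A):=mw\int_A\|\nabla g\|_1$.*

*(i) For $d\ge0$, we have $\mathbb P[s\in K\setminus(K+dB\mathbf 1)]\le d\,V(K)$.*

*(ii) If $\bar g$ is the mean of $g$ over a cell $\Pi$, then $\int_\Pi|g-\bar g|\le\frac12V(\Pi)$.*

*(iii) If $\psi:\mathbb R^m\to[0,\gamma]$ is measurable and $B$-periodic with mean $\Gamma$, then*

$$\Big|\int_{\Lambda_B}(\psi-\Gamma)g\Big|\le\tfrac14\gamma V(\Lambda_B)\qquad\text{and}\qquad\Big|\int_K(\psi-\Gamma)g\Big|\le\tfrac54\gamma V(K).$$

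*Proof.* The probability in (i) equals

$$\int_K[g(u)-g(u+dB\mathbf 1)]\,du\le\int_0^d\int_K|\nabla g(u+tB\mathbf 1)B\mathbf 1|\,du\,dt.$$

Now use $K+tB\mathbf 1\subseteq K$ and $\|B\mathbf 1\|_\infty\le mw$.

For (ii), a smooth function $h$ on $[0,1]$ with mean $\bar h$ satisfies

$$\int_0^1|h-\bar h|\le\int_0^1\!\!\int_0^1|h(a)-h(b)|\,da\,db\le\int_0^12t(1-t)|h'(t)|\,dt\le\tfrac12\int_0^1|h'|.$$

Averaging over one coordinate at a time gives $\int|h-\bar h|\le\frac12\int\|\nabla h\|_1$ on a unit cube. Apply this to $h(z)=g(Bz)$ and note that $\|\nabla g\,B\|_1\le mw\|\nabla g\|_1$.

For (iii), on every cell we have

$$\Big|\int_\Pi(\psi-\Gamma)g\Big|=\Big|\int_\Pi(\psi-\gamma/2)(g-\bar g)\Big|\le\tfrac14\gamma V(\Pi).$$

The cone $\Lambda_B$ is a union of cells, which gives the first bound. Every cell that meets $K+B\mathbf 1$ lies in $K$. Hence the cells contained in $K$ cover $K$ up to a subset of $K\setminus(K+B\mathbf 1)$. By (i), this subset contributes at most $\gamma V(K)$. ∎

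### 4.2 Stability of the optimal basis

The cones $\Lambda_B$ can be arbitrarily thin. We show that, with random costs, a short step from $s$ nevertheless rarely leaves the current cone.

The proof conditions on all costs but one, as in the isolation arguments of Mulmuley et al. [1987] and Beier and Vöcking [2006]. It then bounds the Hessian of a smoothed support function by partial integration, a device familiar from online learning [Abernethy et al., 2014]. A related result is the polynomial bound of Bach et al. [2025] on simplex pivots for a fixed matrix with perturbed bounds and a random auxiliary objective.

**Lemma 3.** *For every column $l$ and $t\in\mathbb R$,*

$$\mathbb P\big[B(q^l,s)\ne B(q^l,s+tW_l)\big]\le\tfrac12n\phi Rw\mathcal V\,|t|.$$

*Proof.* If the two bases differ, then some column $j\ne l$ belongs to exactly one of them. Fix $j\ne l$. Let $q^{lj}$ be $q^l$ with $q_j$ replaced by $\hat q_j$, and define

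$$F(u):=\max\{\lambda u:\lambda\in P(q^{lj})\}.$$

This function is convex and Lipschitz, and it does not depend on $q_j$. For almost every $u$ the maximizer is unique and equals $\nabla F(u)$. We claim that for almost every $u$,

$$j\text{ is non-basic in }B(q^l,u)\iff\nabla F(u)W_j<q_j.\tag{9}$$

Let $\lambda$ be the unique maximizer over $P(q^l)$. By non-degeneracy, $j$ is non-basic if and only if $\lambda W_j<q_j$. If this holds, then $\lambda$ is locally, and hence globally, optimal over $P(q^{lj})$, so $\lambda=\nabla F(u)$. Conversely, if $\nabla F(u)W_j<q_j$, then $\nabla F(u)\in P(q^l)$, and again $\lambda=\nabla F(u)$. This proves (9).

By (9), column $j$ changes status only if $q_j$ lies between $\nabla F(s)W_j$ and $\nabla F(s+tW_l)W_j$. By (A4), this has probability at most

$$\phi\,\mathbb E\big|\nabla F(s+tW_l)W_j-\nabla F(s)W_j\big|.\tag{10}$$

Fix $F$ and let $G$ be a mollification of it. Then $G$ is convex, has bounded second derivatives, and $\nabla G\in P(\hat q)$ everywhere. For any column $a$ of $W$, the values of $\nabla G\,a$ lie in an interval of length $R$, with midpoint $b$, say. For every shift $z$, partial integration and (7) give

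$$\int a^\top\nabla^2G(u+z)a\;g(u)\,du=-\int\big(\nabla G(u+z)a-b\big)\,\nabla g(u)a\,du\le\tfrac12Rw\mathcal V.$$

The Hessian is positive semidefinite, so

$$2|W_j^\top\nabla^2G\,W_l|\le W_j^\top\nabla^2G\,W_j+W_l^\top\nabla^2G\,W_l.$$

Integrating along the segment from $u$ to $u+tW_l$, we obtain

$$\int\big|\nabla G(u+tW_l)W_j-\nabla G(u)W_j\big|\,g(u)\,du\le\tfrac12Rw\mathcal V|t|.$$

As the mollification radius tends to zero, $\nabla G\to\nabla F$ boundedly and almost everywhere. Thus (10) is at most $\frac12\phi Rw\mathcal V|t|$. Summing over $j$ completes the proof. ∎

We also need a version in which the step length may differ between cones. Define

$$\pi_B(t):=\int_{\Lambda_B\setminus(\Lambda_B+tW_l)}g,\qquad\pi_B^*:=\sup_{t>0}\frac{\pi_B(t)}t.$$

**Lemma 4.** *For every column $l$, we have $\mathbb E\big[\sum_B\pi_B^*\big]\le n\phi Rw\mathcal V$, where the sum runs over the dual feasible bases of $q^l$.*

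*Proof.* We may assume $W_l\ne0$. Consider a line $u\mapsto z+uW_l$ and put $h(u):=g(z+uW_l)$. Let $I(t)$ be the integral of $h$ over the part of the line in $\Lambda_B\setminus(\Lambda_B+tW_l)$. Then $I\equiv0$, unless the line meets $\Lambda_B$ in an interval with endpoints $-\infty<a<b\le\infty$. In that case

$$\frac{I(t)}t=\frac1t\int_a^{\min\{b,a+t\}}h\le h(a)+\int_a^b|h'|,\qquad\lim_{k\to\infty}kI(1/k)=h(a).$$

Integrating over all parallel lines and using Fatou's lemma yields

$$\pi_B^*\le\liminf_{k\to\infty}k\,\pi_B(1/k)+\int_{\Lambda_B}|\nabla g\,W_l|.$$

Now $\sum_B\pi_B(t)$ is the probability, given $q$, that $B(q^l,s)\ne B(q^l,s-tW_l)$. Fatou's lemma, Lemma 3 and (7) therefore give

$$\mathbb E\Big[\sum_B\pi_B^*\Big]\le\big(\tfrac12n\phi R+1\big)w\mathcal V.$$

It remains to show that $n\phi R\ge2$. Let $0<t<1/(n\phi)$. By (A4) and a union bound, $q\le\hat q-t\mathbf 1$ with positive probability. For such $q$, take $\lambda\in P(q)$ and a vector $\mu$ with $\max_j|\mu W_j|=t$. Then $\lambda\pm\mu\in P(\hat q)$, so $R\ge2t$. ∎

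### 4.3 Exactness of the Gomory relaxation

For integer $W$, the Gomory relaxation is exact sufficiently deep inside each cone, at a depth governed by subdeterminants. The next theorem replaces this fact.

**Theorem 4.** *Assume (A2)–(A4). For every $x$, with $s=\omega-Tx$,*

$$\mathbb P\big[v(s)\ne v_{B(q,s)}(s)\big]\le\big(\tfrac54mw+4n\ln(2n)\rho\big)\mathcal V.$$

*Proof.* Write $B=B(q,s)$.

*Step 1: resampling within a cell.* Let $U$ be uniform on $[0,1)^m$ and independent of $(q,s)$. Put

$$s':=B(\lfloor B^{-1}s\rfloor+U).$$

Then $B(q,s')=B$ almost surely. Given $q$, the density of $s'$ is obtained by averaging $g$ over each cell of each cone. By Lemma 2(ii), it differs from $g$ by at most $\frac12mw\mathcal V$ in $L^1$. Hence

$$\mathbb P[v(s)\ne v_B(s)]\le\mathbb P[v(s')\ne v_B(s')]+\tfrac14mw\mathcal V.\tag{11}$$

*Step 2: a sufficient condition for exactness.* Problem (3) has the same feasible $y_N$ at $s'$ as at $BU$. For a non-basic column $l$, let $\Psi_{B,l}(r)$ be its optimal value when $r_l$ is replaced by $r>0$. This function is non-negative, non-decreasing and concave. Let $Y_{B,l}$ be its left derivative at $r_l$. Every optimal solution satisfies $y_l\le Y_{B,l}$, because $\Psi_{B,l}(r_l-t)\le\Psi_{B,l}(r_l)-ty_l$ for $0<t<r_l$.

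For non-basic $l$, define

$$\tau_l:=\sup\{t\ge0:s-tW_l\in\Lambda_B\},\qquad X_l:=2Y_{B,l}/\tau_l,$$

with $1/\infty=0$. Almost surely $\tau_l>0$. For basic $l$, put $X_l:=0$. The definition of $\tau_l$ gives $B^{-1}W_l\le B^{-1}s/\tau_l$ componentwise.

Suppose that $\sum_lX_l\le1$ and $B^{-1}s\ge\mathbf 1$. Then an optimal $y_N$ satisfies

$$B^{-1}Ny_N\le\tfrac12B^{-1}s\le\lfloor B^{-1}s\rfloor\le B^{-1}s',$$

so $v(s')=v_B(s')$ by Lemma 1. Applying Lemma 2(i) to every cone, we find

$$\mathbb P[v(s')\ne v_B(s')]\le mw\mathcal V+\mathbb P\Big[\sum_lX_l>1\Big].\tag{12}$$

*Step 3: the tail of $X_l$.* Fix $l$ and condition on $q_{-l}$. Let $A$ be any dual feasible basis of $q^l$ that does not contain $l$. Define $Y_{A,l}$ as in Step 2 if $q_l>\lambda_AW_l$, and as zero otherwise. This variable depends only on $(q_l,U)$, so it is independent of $s$.

Given also $U$, the function $\Psi_{A,l}$ is fixed, and the set $J:=\{r>0:\Psi_{A,l}(r)\le\gamma\}$ is an interval. If $q_l>\lambda_AW_l$, then $A$ is dual feasible for $q$. In that case Lemma 1(ii) shows that $q_l-\lambda_AW_l\in J$ almost surely. Therefore,

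$$\mathbb E[Y_{A,l}\mid q_{-l},U]\le\phi\int_J\Psi_{A,l}'(r)\,dr\le\phi\gamma.$$

If $X_l>u>0$, then by (8) the basis $B$ is one of these bases $A$. Moreover, $s\in\Lambda_A$ and $s-(2Y_{A,l}/u)W_l\notin\Lambda_A$. By independence,

$$\mathbb P[X_l>u\mid q_{-l}]\le\sum_A\mathbb E\big[\pi_A(2Y_{A,l}/u)\mid q_{-l}\big]\le\frac{2\phi\gamma}u\sum_A\pi_A^*.$$

Lemma 4 now gives $\mathbb P[X_l>u]\le2\rho\mathcal V/u$.

*Step 4: adding the tails.* We truncate, as in the summation of weak-type bounds by Stein and Weiss [1969]. If $\sum_lX_l>1$, then $\sum_l(\min\{X_l,1\}-\frac1{2n})^+\ge\frac12$. By Markov's inequality,

$$\mathbb P\Big[\sum_lX_l>1\Big]\le2\sum_l\int_{1/(2n)}^1\mathbb P[X_l>u]\,du\le4n\ln(2n)\rho\mathcal V.$$

Combining this with (11) and (12) proves the theorem. ∎

### 4.4 Expected loose cuts and error bounds for the convex approximations

With $\bar B:=B(q,\omega-T\bar x)$, the *expected loose cut* at $\bar x$ is

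$$H(\bar x,x):=\mathbb E\big[\lambda_{\bar B}(\omega-Tx)+\psi_{\bar B}(\omega-\alpha)\big].$$

It is almost valid for $Q$ everywhere, and almost tight at $\bar x$.

**Lemma 5.** *For all $\bar x$ and $x$,*

$$H(\bar x,x)\le Q(x)+\tfrac12\gamma mw\mathcal V\qquad\text{and}\qquad H(x,x)\ge Q(x)-(C-\gamma mw)\mathcal V.$$

*Proof.* Condition on $q$. As functions of $\omega-T\bar x$, both $\psi_B(\omega-\alpha)$ and $\psi_B(\omega-Tx)$ are $B$-periodic with mean $\Gamma_B$. Apply the first bound of Lemma 2(iii) to both, and sum over the cones. This gives

$$\big|H(\bar x,x)-\mathbb E[v_{\bar B}(\omega-Tx)]\big|\le\tfrac12\gamma mw\mathcal V.\tag{13}$$

The first claim follows from $v_{\bar B}\le v$. For $\bar x=x$, Lemma 1(ii) and Theorem 4 give

$$Q(x)-\mathbb E[v_{\bar B}(\omega-Tx)]\le\gamma\big(\tfrac54mw+4n\ln(2n)\rho\big)\mathcal V.$$

Together with (13), this implies the second claim. ∎

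*Proof of Theorem 2.* Choosing $B=B(q,s)$ in Definition 2 gives $\tilde Q_\alpha(x)\ge H(x,x)$. By Lemma 2(iii), the same choice gives $\hat Q(x)\ge H(x,x)-\frac14\gamma mw\mathcal V$. Lemma 5 shows that both approximations are at least $Q(x)-C\mathcal V$.

For the upper bound on $\hat Q$, condition on $q$. Let $K_B$ be the set of points $u$ at which $B$ maximizes $\lambda_Bu+\Gamma_B$. These polyhedra cover $\mathbb R^m$ and have disjoint interiors. We have $K_B+\Lambda_B\subseteq K_B$, because $\lambda_B$ is an optimal dual solution on $\Lambda_B$. Lemma 2(iii) and $v_B\le v$ give

$$\int_{K_B}\big(\lambda_Bu+\Gamma_B-v(u)\big)g(u)\,du\le\tfrac54\gamma V(K_B).$$

Summing over $B$ yields $\hat Q(x)-Q(x)\le\frac54\gamma mw\mathcal V\le C\mathcal V$.

For the upper bound on $\tilde Q_\alpha$, let $B=B(q,s)$ and consider the event

$$s+(\gamma/r_l)W_l\in\Lambda_B\quad\text{for all non-basic }l.\tag{14}$$

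Any other dual feasible basis $A$ contains a column $l$ outside $B$, and $(\lambda_B-\lambda_A)W_l=-r_l$. On (14) we thus have

$$0\le(\lambda_B-\lambda_A)\big(s+(\gamma/r_l)W_l\big)=(\lambda_B-\lambda_A)s-\gamma.$$

Hence $B$ attains the maximum in the definition of $\tilde Q_\alpha$. Outside (14), it falls short by at most $\gamma$.

Put $\tau_l^+:=\sup\{t\ge0:s+tW_l\in\Lambda_{B(q^l,s)}\}$, which does not depend on $q_l$. By (8), column $l$ violates (14) only if

$$0<q_l-\lambda_{B(q^l,s)}W_l<\gamma/\tau_l^+.$$

By (A4) and Lemma 3, the probability of this is at most

$$\mathbb E\min\Big\{1,\frac{\phi\gamma}{\tau_l^+}\Big\}=\int_0^1\mathbb P\Big[\tau_l^+<\frac{\phi\gamma}u\Big]du\le\int_0^1\min\Big\{1,\frac{\rho\mathcal V}u\Big\}du\le\rho\mathcal V\Big(1+\ln^+\frac1{\rho\mathcal V}\Big).$$

Therefore $\tilde Q_\alpha(x)\le H(x,x)+\gamma n\rho\mathcal V(1+\ln^+\frac1{\rho\mathcal V})$. The first bound of Lemma 5 completes the proof. ∎

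### 4.5 Sampling error and the optimality gap of LBDA(α)

The iterates depend on the sample and may lie where several bases are optimal. We therefore need estimates that are uniform in $x$ and in the choice of bases. Define

$$h_x^-(\xi):=v_{\rm LP}(\omega-Tx)+\min_B\psi_B(\omega-\alpha)-v_{\rm LP}(\omega-Tx^*),$$

$$h_x^+(\xi):=\max_B\{\lambda_B(\omega-Tx^*)+\psi_B(\omega-\alpha)\}-v_{\rm LP}(\omega-Tx^*),$$

where $B$ runs over the bases that are optimal at $\omega-Tx$. These functions are jointly Borel, so suprema over $x$ are measurable on the completed probability space. For $x\in\mathcal X$, (A1) and (A3) give $|h_x^\pm|\le G:=2LD+\gamma$.

Let $\mathbb E_S$ denote the sample average, and put

$$M:=(6S^2n^m)^{n_1},\qquad e_S:=6G\sqrt{\frac{\ln M+\ln(2/\delta)}S}.$$

**Lemma 6.** *With probability at least $1-\delta$, all $x\in\mathcal X$ satisfy*

$$\mathbb E_Sh_x^-\ge\mathbb Eh_x^--e_S\qquad\text{and}\qquad\mathbb E_Sh_x^+\le\mathbb Eh_x^++e_S.$$

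*Proof.* Fix the sample. The sets of optimal bases are determined by which of the affine functions $x\mapsto(B^{-1}(\omega^i-T^ix))_j$ are non-negative. There are at most $Sm\binom nm\le Sn^m$ such functions. After adding a small positive constant to each, every occurring pattern is realized on an open cell of a hyperplane arrangement. Hence there are at most $(Sn^m+1)^{n_1}$ patterns.

The pattern determines $h_x^+$ on the sample. It also determines $h_x^-$, except for the term $v_{\rm LP}(\omega-Tx)$, which is $L$-Lipschitz in $x$. The set $\mathcal X$ contains a $(D/S)$-net with at most $(3S)^{n_1}$ points. So for each of the two families, the vectors of sample values lie within sup-distance $G/S$ of a set of at most $M$ vectors in $[-G,G]^S$.

For any family bounded by $G$ with this property, symmetrization, Massart's finite class lemma and McDiarmid's inequality give the following bound [Mohri et al., 2018, Chapter 3]. With probability at least $1-\delta/2$, the uniform deviation of $\mathbb E_S$ from $\mathbb E$ in a given direction is at most

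$$\frac{2G}S+2G\sqrt{\frac{2\ln M}S}+G\sqrt{\frac{2\ln(2/\delta)}S}.$$

Since $\ln M\ge1$, this is at most $e_S$. A union bound finishes the proof. ∎

*Proof of Theorem 3.* Let $Z:=\mathbb E_S[v_{\rm LP}(\omega-Tx^*)]-\mathbb E[v_{\rm LP}(\omega-Tx^*)]$. For each fixed $x$, the optimal basis is almost surely unique. On the event of Lemma 6, every cut $H_j$ therefore satisfies

$$H_j(x^j)\ge H(x^j,x^j)+Z-e_S,\qquad H_j(x^*)\le H(x^j,x^*)+Z+e_S.$$

Let $k$ be the final iteration. The stopping rule and optimality in the master problem give

$$c\tilde x_\alpha+H_k(\tilde x_\alpha)-\varepsilon\le c\tilde x_\alpha+\theta^k\le cx^*+\max_{j<k}H_j(x^*).$$

Insert the two estimates, cancel $Z$, and apply Lemma 5. We obtain

$$c\tilde x_\alpha+Q(\tilde x_\alpha)-(C-\gamma mw)\mathcal V-e_S-\varepsilon\le\eta^*+\tfrac12\gamma mw\mathcal V+e_S,$$

which implies (6). ∎

### 4.6 Deterministic cost coefficients

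We first return to the setting of van der Laan and Romeijnders [2018]. There a finite $\gamma$ always exists [Blair and Jeroslow, 1979].

**Proposition 1.** *Assume (A1)–(A3). Let $(q,W,T)$ be deterministic, and let $W$ be integer with all $m\times m$ minors at most $\Delta$ in absolute value. Then $\psi_B$ depends on the dual feasible basis $B$ only through $\lambda_B$, and (6) holds with $C=\gamma mw(m\Delta+2)$.*

*Proof.* Let $\lambda_A=\lambda_B$ and let $y$ be feasible for $v_B(s)$. For each column $j$ in $B$ but not in $A$, take the vector with entry $|\det A|$ at $j$, entries $-|\det A|A^{-1}W_j$ on $A$, and zeros elsewhere. It is an integer kernel vector of $W$ with zero cost. Adding large integer multiples of these vectors makes $y$ feasible for $v_A(s)$. By symmetry, $\psi_A=\psi_B$.

Thus, for almost every $s$, all optimal bases yield the same pair $(\lambda_B,\psi_B)$. By Walkup and Wets [1969], there are dual feasible bases whose cones cover $\mathbb R^m$ and have disjoint interiors. With these cones, (13) and Section 4.5 remain valid, and only Theorem 4 needs a substitute.

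We use the pigeonhole argument of Gomory [1969]. Put $d:=|\det B|$ and take a feasible solution of (3). Fixing its integer variables and re-optimizing, we may assume that at most $m$ continuous non-basic variables are positive. Any $d$ integer vectors have a non-empty subsum in $B\mathbb Z^m$. So while $\sum_{j\in N}\lfloor y_j\rfloor\ge d$, we can remove such a subsum without losing feasibility or raising the cost.

At the end, $\|y_N\|_1\le d-1+m\le md$. Cramer's rule gives $\|B^{-1}Ny_N\|_\infty\le m\Delta$. Hence $v=v_B$ on $\Lambda_B+m\Delta B\mathbf 1$. By Lemma 2(i), the Gomory relaxation is inexact with probability at most $m^2w\Delta\mathcal V$. Lemma 5 and (6) follow with the stated $C$. ∎

Assumption (A4) also excludes slack variables with zero cost. The next result accommodates them for uniformly distributed costs.

**Proposition 2.** *Assume (A1)–(A3), with $W=(W^0\ \ {-I})$ and $T$ deterministic. Let the slack columns have zero cost. Let the other costs be independent and uniform on $[a_j,a_j+1/\phi]$, with $a_j\ge1/\phi$. Put $\phi':=2nmw\phi$. Let $\mathcal B$ be the box obtained by extending these intervals by $1/(2n\phi)$ on both sides and using $[0,1/\phi']$ for each slack cost. Suppose that $\gamma$ is valid for all costs in $\mathcal B$, and $R$ for its largest vertex $\hat q$. Then Theorems 2 and 3 hold with $\phi$ replaced by $\phi'$ in (5), and with $C$ multiplied by $3$.*

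*Proof.* Replacing $q$ by $q+\mu W$ adds $\mu s$ to $v$ and to every $v_B$, and leaves all reduced costs unchanged. Hence it affects neither non-degeneracy, nor the event in Theorem 4, nor (14). These are the only places where (A4) is used.

Let $\mu$ be uniform on $[-1/\phi',0]^m$ and independent of all other data. Then $q+\mu W\in\mathcal B$, and its density is at most $(1+1/n)^n<3$ times the uniform density on $\mathcal B$. The uniform distribution on $\mathcal B$ satisfies (A4) with $\phi'$. So each of the failure probabilities is at most three times its bound for that distribution. ∎

## 5 Lower bounds

The order $\mathcal V$ for $\hat Q$ is already attained by simple integer recourse. Take $W=(1\ \ {-1})$ with $y_1$ integer, $q$ uniform on $[0,1]^2$, and $s$ uniform on $[0,k+\frac12]$ for a positive integer $k$. Then $Q-\hat Q=\mathbb E[\lceil s\rceil-s-\frac12]=\mathcal V/16$.

The next example shows that the constants are exponential for some models with deterministic costs.

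**Example 1.** For $m\ge5$, let $v(s)$ be the minimum of $\sum_{i=1}^m|u_i|$ subject to

$$z_0+z_1+u_1=s_1,\qquad2z_i-z_{i-1}+u_i=s_i\quad(i=2,\dots,m),\qquad z\ge0,\quad z_m\in\mathbb Z.$$

Splitting each $u_i$ into two non-negative variables gives $n=3m+1$ and $w=2$. Rounding $z_m$ shows that $\gamma=1$ is valid. Let $s=\omega+xe_1$, with $\omega$ uniform on $[1,1+2^{m-3}]^m$. Then $\mathcal V=m2^{4-m}$.

Put $\theta:=\sum_{i\ge2}2^{i-m-1}s_i$. The constraints imply

$$z_m=\theta+2^{1-m}z_1-\sum_{i\ge2}2^{i-m-1}u_i,\qquad0\le z_1\le s_1+|u_1|.$$

Hence $v(s)\ge2\operatorname{dist}(\theta,\mathbb Z)-2^{2-m}s_1$. Since $\theta$ is uniform modulo one, $Q(0)\ge\frac14-2^{2-m}\ge\frac18$. In contrast, $Q(2^{m-1})=0$, because $z_1$ can then make $z_m$ integer at no cost.

The dual feasible region lies in $[-1,0]^m$. All its constraints except $|\lambda_i|\le1$ are homogeneous, so every non-zero vertex has a component $-1$. For $s\ge\mathbf 1$, such vertices contribute at most $-1+\gamma=0$ to the maxima in Definition 2. For the vertex $\lambda=0$ we have $\psi_B\equiv0$. This is clear for the basis $(z_0,z_2,\dots,z_m)$, and it extends to the other bases of this vertex by Proposition 1.

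Consequently, $\hat Q$, $\tilde Q_\alpha$ and all loose cuts vanish for $x\ge0$. Both approximations have error at least $1/8$. With $\mathcal X=[0,2^{m-1}]$ and $c=2^{-m-3}$, LBDA(α) returns $x=0$ for every sample, and its optimality gap is at least $1/16$. Any valid constant is therefore at least $2^{m-8}/m$.

Now add independent uniform variables on $[0,1/\phi]$ to all costs, with $\phi\ge1$. Then $\gamma=3$ and $R=12$ are valid, and (5) gives $C=O(\phi^2m^2\ln m)$. ◇

Finally, we show that the logarithm in Theorem 2 is necessary.

**Example 2.** For an integer $k\ge2$, put $\nu:=1/(100k)$ and

$$W=\begin{pmatrix}1&-1&0&0\\ \nu&0&1&-1\end{pmatrix},$$

where only $y_3$ is integer. Let $(q_1,q_2)$ be uniform on $\{(q_1,q_2)\in[-1,2]^2:q_1+q_2\ge0\}$. Independently, let $q_3$ be uniform on $[-1,0]$ and $q_4$ uniform on $[2,3]$. For every $k$ we may take $w=\phi=1$, $\gamma=3$ and $R=5$.

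Given any $\alpha$, take $T=I$ and $x=\alpha+(50k,0)$. Let $s=\omega-x$ be uniform on $[0,k]\times[1,k+1]$, so that $\mathcal V=4/k$.

The bases $B$ and $A$ with columns $\{1,3\}$ and $\{2,3\}$ are dual feasible. Both have non-basic reduced costs

$$r:=q_1+q_2-\nu q_3\ge0,\qquad\kappa:=q_3+q_4\in[1,3].$$

Moreover, $(\lambda_B-\lambda_A)s=rs_1$. Solving (3) gives $\psi_B(t)=\chi(t_2-\nu t_1)$ and $\psi_A(t)=\chi(t_2)$, where

$$\chi(\theta):=\min\big\{(r/\nu)(\theta-\lfloor\theta\rfloor),\ \kappa(\lceil\theta\rceil-\theta)\big\}.$$

On the support of $s$, the optimal solution of the relaxation for $B$ is non-negative, so $v=v_B$. Since $s_2$ is uniform modulo one, $\psi_B(s)$ and $\psi_B(\omega-\alpha)$ have the same mean. Keeping only $A$ and $B$ in Definition 2, we obtain

$$\tilde Q_\alpha(x)-Q(x)\ge\mathbb E\Big[\big(\chi(s_2)-\chi(s_2-\nu s_1-\tfrac12)-rs_1\big)^+\Big].$$

Put $\sigma:=q_1+q_2$, whose density is at least $2/7$ on $[0,1]$. Consider the event

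$$\sigma\in[1/k,1],\qquad s_1\le1/(8\sigma),\qquad s_2-\lfloor s_2\rfloor\in[\tfrac15,\tfrac12).$$

On this event, $100\nu\le r\le2\sigma$. Both arguments of $\chi$ have fractional part in $[\frac15,1)$, where the second term defining $\chi$ is the smaller one. The integrand is then at least $\kappa(\frac12-\nu s_1)-\frac14\ge\frac15$. Hence

$$\tilde Q_\alpha(x)-Q(x)\ge\frac15\cdot\frac3{10}\cdot\frac27\int_{1/k}^1\frac{d\sigma}{8\sigma k}\ge\frac{\ln k}{500k}=\frac{\mathcal V}{2000}\ln\frac4{\mathcal V}.$$

So $\tilde Q_\alpha$ has no error bound that is linear in $\mathcal V$ with a constant depending only on $m,n,w,\gamma,\phi$ and $R$. ◇

## 6 Conclusion

Continuously distributed costs can take over the role that integrality of the recourse matrix has played in error bounds for MIR models. Under (A1)–(A4), LBDA(α) and the shifted LP-relaxation keep their linear total variation guarantees for real and random recourse matrices, with an explicit constant of polynomial growth. In the same class of models, the worst-case error of the generalized α-approximations has exact order $\mathcal V\ln(1/\mathcal V)$. With deterministic costs, the constants can be exponential in the number of rows.

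We do not claim that the powers of $n$ and $\phi$ in (5) are optimal, and $C$ may be conservative for a given instance. Our results also concern solution quality only. They bound neither the number of iterations of LBDA(α) nor the effort needed to solve the Gomory relaxations.
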